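# Empirical Probabilities in Uniform Relational Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Subrahmanian studied the consistency of deductive databases containing statistics about single individuals, expressed with unary predicates. Under the same finite counting semantics, we decide consistency for databases with predicates of any arity and statistics about tuples of any length. We assume that:

- there are no function symbols and no equality;
- intervals have rational endpoints, and are open for statistics on two or more variables;
- the database is *uniform*, meaning that within a rule or clause, any two atoms with several variables have equal or disjoint sets of variables.

The procedure runs in exponential space. When the statistics concern individuals and pairs, the problem is NEXPTIME-complete. The same methods answer entailment queries. Consistency becomes undecidable if we admit equality, or either of the two smallest non-uniform patterns. By the recently announced solution of Hilbert's tenth problem over the rationals, it is also undecidable with closed intervals on pairs.

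## 1 Introduction

An empirical probability is a proportion in a finite population. Ng and Subrahmanian [20] added such proportions to deductive databases with unary predicates, and proposed a consistency test based on integer linear programming. Later work has allowed much richer logical knowledge, including description logics [5, 22] and two-variable logic with counting [7, 23]. The global statistics in these decidable extensions still count individuals.

Many findings count tuples instead. One may know that most referrals between doctors are reciprocated, or that about a third of all three-person teams include a senior member. Such findings lead to nonlinear constraints, since the number of available tuples is a product of numbers of individuals. Logics that combine relations and proportions freely are undecidable [1, 6].

Our aim is to extend the consistency theorem of [20] to statistics about tuples, while keeping its finite models, its exact counting, and all of its programs with rational endpoints.

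Our first contribution is a decision procedure for *uniform programs* (Theorem 2). These are equality-free, function-free programs with no bound on arities or on the number of variables. Their atoms overlap only in a restricted way, and their multi-variable statistics have open intervals.

Our second contribution concerns uniform programs whose statistics have at most two variables. Their constraints have exponentially many real unknowns, and general methods of real algebra would use exponential space. We compress the constraints into polynomially many quadratic forms and obtain the optimal bound NEXPTIME (Theorem 3). Both procedures extend to queries (Theorem 4).

Our third contribution is to show that the restrictions on equality, intervals and overlap are each needed for decidability (Theorems 5 and 6). Only the result on closed intervals relies on the recent preprints [8, 21].

## 2 Uniform Empirical Programs

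Let $\mathcal L$ have finitely many constants and finitely many predicate symbols of arbitrary arities. It has no function symbols and no equality. The *support* of an atom is the set of variables occurring in it. Thus $R(X,X)$ and $R(X,c)$ both have support $\{X\}$.

**Definition 1** A quantifier-free formula is *uniform* if any two of its supports of size at least two are equal or disjoint. Its *blocks* are these supports, together with a singleton for each remaining variable. □

The blocks partition the variables. Atoms with at most one variable are unrestricted, and every quantifier-free formula in two variables is uniform.

**Definition 2** A *context* is a finite set of rules of the following forms, where $\varphi$ is uniform:

i) *universal rules* $\forall X_1\ldots X_k\,\varphi$, with $k\ge0$;

ii) *witness rules* $\forall X\,\exists Y_1\ldots Y_k\,\varphi$, with $k\ge1$. □

Ground clauses are universal rules with $k=0$. A sentence $\exists \bar Y\varphi$ is a witness rule in which $X$ is unused. By Scott's normal form [9], a context can express any equality-free two-variable sentence, using additional predicates on the same domain.

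**Definition 3** 1) An *empirical clause* has the form $\mathcal I\ F\leftarrow G$, where $F\wedge G$ is uniform and contains a variable, and $\mathcal I$ is an interval with rational endpoints. An empty body means *true*. The clause must be of one of two kinds:

i) a *closed clause* has exactly one variable and $\mathcal I=[c_1,c_2]$;

ii) an *open clause* has any number of variables and $\mathcal I=(c_1,c_2)$, with $c_1<c_2$.

2) A *uniform program* $P=\langle C,E\rangle$ consists of a context and a finite set of empirical clauses. Its *width* is the largest number of variables in a clause of $E$. □

Endpoints are written in binary. They may lie outside $[0,1]$, so $[0,c)$ and $(c,1]$ are available as open intervals. Width places no restriction on the context. The programs of [20] with rational endpoints are uniform programs of width at most one.

**Example 1** The following clauses are allowed:

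$$
\begin{aligned}
{}[0.1,0.2]\ \ & Doctor(X)\leftarrow\\
(0.05,0.1)\ \ & Refers(X,Y)\leftarrow Doctor(X)\wedge Doctor(Y)\\
(0.6,1]\ \ & Refers(Y,X)\leftarrow Refers(X,Y)\\
(0.3,0.4)\ \ & Senior(X)\vee Senior(Y)\vee Senior(Z)\leftarrow Team(X,Y,Z).
\end{aligned}
$$

The context may say that $Team$ is symmetric, that every doctor belongs to a team, and that $Refers(ann,bo)$ holds. The body $Refers(X,Y)\wedge Refers(Y,Z)$ is not uniform. □

## 3 Model Theoretic Semantics

### 3.1 Interpretations and Models

As in [20], an interpretation has a finite nonempty domain, and distinct constants denote distinct elements. We identify constants with the elements they denote. The *frequency* $\mathrm{fr}_I(\varphi)$ is the fraction of assignments to the variables of $\varphi$ that satisfy $\varphi$ in $I$. Different variables may receive the same element. Adding unused variables does not change a frequency.

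**Definition 4** An interpretation $I$ satisfies $\mathcal I\ F\leftarrow G$ if either $\mathrm{fr}_I(G)=0$ or
$$\mathrm{fr}_I(F\wedge G)/\mathrm{fr}_I(G)\in\mathcal I.$$
It is a *model* of $\langle C,E\rangle$ if it satisfies $C$ classically and satisfies every clause of $E$. A program is *consistent* if it has a model. □

**Example 2** Take the rule $Kin(X,Y)\leftarrow Resident(X)\wedge Resident(Y)$ and the clause $[0,1/2)\ Kin(X,Y)\leftarrow$. The possible frequencies of $Resident$ are exactly the rationals in $[0,1/\sqrt2)$. No finite system of rational linear constraints describes this set. □

**Example 3** Constants need care even in the monadic case. The context consisting of $A(a)$, $B(a)$ and $\neg B(X)\leftarrow A(X)$ is inconsistent. Algorithm 1 of [20], as printed, accepts it. Its Step 8 asks for an element of $A$ and an element of $B$, but does not ask that they coincide. We avoid this problem by keeping an actual interpretation of the constants in our certificates. □

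### 3.2 Skeletons and Their Constraints

Fix a uniform program $P$ of length $L$. Let $v$, with $1\le v\le L$, bound the number of variables in each rule and clause. Fix an order on the variables.

**Definition 5** The *type* $\mathrm{tp}(a)$ of an element lists the truth values at $a$ of the atoms of $P$ that have exactly one variable. The *profile* of a $k$-tuple $\bar a$ lists:

i) the types of its entries;

ii) the truth value of each atom of $P$ with exactly $k$ variables, when those variables, in order, receive $\bar a$. □

There are at most $2^{L(k+1)}$ profiles of $k$-tuples. Uniformity gives the following property of every rule and clause.

> $(*)$ The truth values of its atoms under an assignment are determined by the ground atoms of the interpretation and the profiles of the tuples assigned to its blocks.

Let $M$ be an interpretation, and let $T$ be the set of types realized in $M$.

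**Definition 6** A *weighting* of $M$ consists of a probability distribution $p$ on $T$ and a *kernel* $\kappa$. The kernel assigns a nonnegative real to each tuple in $M^k$, for $1\le k\le v$. It is invariant under permuting the entries of a tuple, and it sums to $1$ over the tuples having any given sequence of types. Put
$$w(\bar a)=\kappa(\bar a)\prod_i p(\mathrm{tp}(a_i)).$$
For an empirical clause with blocks $B_1,\ldots,B_s$, and for $\varphi$ equal to $G$ or $F\wedge G$, put
$$\mathrm{val}(\varphi)=\sum_{\bar a\,:\,M\models\varphi(\bar a)}\ \prod_{j=1}^s w(\bar a|B_j).$$
Here $\bar a$ ranges over assignments to all variables of the clause. □

For each $k$, the function $w$ is a distribution on $M^k$ under which the types of the entries are independent with law $p$. The number $\mathrm{val}(\varphi)$ is the probability of $\varphi$ when the blocks are sampled independently. For a one-variable clause it is a linear function of $p$ alone.

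**Definition 7** 1) The system $con(P,M)$ says that $(p,\kappa)$ is a weighting and imposes the following inequalities. For every closed clause,
$$c_1\,\mathrm{val}(G)\le \mathrm{val}(F\wedge G)\le c_2\,\mathrm{val}(G).\tag{1}$$
For every open clause whose body holds under some assignment in $M$,
$$c_1\,\mathrm{val}(G)< \mathrm{val}(F\wedge G)< c_2\,\mathrm{val}(G).\tag{2}$$

2) The interpretation $M$ is a *skeleton* of $P$ if:

i) it satisfies the universal rules;

ii) each witness rule has witnesses in $M$ for every constant, and for at least one element of every type in $T$;

iii) some strictly positive distribution $p^0$ on $T$ satisfies all the inequalities (1). □

A skeleton need not be a model. It supplies the local configurations from which a model will be built.

**Lemma 1** Let $I$ be a model of $P$. There is a skeleton $M$ with $2^{O(L^2)}$ elements, and a solution of $con(P,M)$, such that $\mathrm{val}(G)=\mathrm{fr}_I(G)$ and $\mathrm{val}(F\wedge G)=\mathrm{fr}_I(F\wedge G)$ for every empirical clause.

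**Proof.** Let $p$ give the frequencies of the types realized in $I$. Fix $k\le v$. The uniform distribution on $I^k$ is a mixture of the uniform distributions on the orbits of tuples under permutation of entries. Each orbit induces a distribution on profiles. By Carathéodory's theorem, some mixture $w_k$ of at most $2^{L(k+1)}$ orbits induces the same distribution on profiles as the uniform distribution on $I^k$.

Let $M$ be the substructure of $I$ on the following elements:

- the entries of the chosen orbits, for all $k\le v$;
- the constants, and one representative of each type;
- for each witness rule, witnesses for the constants and the representatives.

Its size is $2^{O(L^2)}$. Universal rules pass to substructures, and we may take $p^0=p$. Hence $M$ is a skeleton.

Define $\kappa(\bar a)=w_k(\bar a)/\prod_i p(\mathrm{tp}(a_i))$. This function is symmetric. Profiles include types, so the type sequence has law $p^{\otimes k}$ under $w_k$, and $\kappa$ is a kernel. The blocks of a uniformly random assignment in $I$ are independent. Thus $(*)$ gives the asserted equalities.

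These equalities imply (1). A body that holds somewhere in $M$ also holds somewhere in $I$, so they imply (2) as well. □

**Lemma 2** Let $M$ be a skeleton, let $(p,\kappa)$ solve $con(P,M)$, and let $\varepsilon>0$. Then $P$ has a model in which the frequencies of all the formulas $G$ and $F\wedge G$ are within $\varepsilon$ of their values.

**Proof.** Move $p$ slightly towards $p^0$. Move $\kappa$ slightly towards the kernel that is uniform on the tuples of each type sequence. Both become strictly positive, (1) is preserved by convexity, and (2) is preserved by continuity. The distributions satisfying (1) form a rational polytope, in which rational points are dense. We may therefore assume that $p$ is rational and that $p$ and $\kappa$ are strictly positive.

*Construction.* Choose a large $N$ such that all the numbers $Np(\tau)$ are integers. Take a domain of $N$ elements that includes the constants, and call its other elements *anonymous*. Label each constant with its type in $M$. Label the anonymous elements so that exactly $Np(\tau)$ elements in all have label $\tau$.

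For every nonempty set $S$ of at most $v$ anonymous elements, independently choose a map $h_S:S\to M$. The map sends each element to one whose type is its label, and is drawn according to $\kappa$. By symmetry of $\kappa$, its law does not depend on an ordering of $S$. Extend each $h_S$ by the identity on constants, and let $h_\emptyset$ be that identity.

Define an interpretation $J$ as follows. If $S$ is the set of anonymous entries of $\bar b$, then
$$J\models R(\bar b)\iff M\models R(h_S(\bar b)).$$
If $|S|>v$, make the atom false.

*Universal rules and closed clauses.* The ground atoms of $J$ and $M$ agree. The type of each element of $J$ is its label. The type frequencies are therefore exactly $p$, and the closed clauses hold by (1).

Let $\bar b$ be a tuple of length $k\le v$, possibly with repetitions and constants, and let $S$ be its set of anonymous entries. An atom with exactly $k$ variables, instantiated by $\bar b$, has exactly $S$ as its set of anonymous entries. Also, $h_S$ preserves types. Hence $\bar b$ has the same profile in $J$ as $h_S(\bar b)$ has in $M$.

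Apply this observation separately to each block. By $(*)$, every assignment in $J$ to a rule or clause is matched by an assignment in $M$ that gives its atoms the same truth values. So $J$ satisfies the universal rules. Moreover, a body that holds nowhere in $M$ holds nowhere in $J$.

*Witness rules.* Fix a rule $\forall X\exists\bar Y\varphi$ and an element $b$ of $J$. Choose $a,\bar a'$ in $M$ with $M\models\varphi(a,\bar a')$ and $\mathrm{tp}(a)=\mathrm{tp}(b)$, taking $a=b$ if $b$ is a constant. There are $\Omega(N)$ pairwise disjoint tuples $\bar b'$ of distinct anonymous elements that avoid $b$ and have the same types as $\bar a'$.

Call such a tuple *successful* if, on each block other than $\{X\}$, the relevant map $h_S$ sends the entries of $(b,\bar b')$ to those of $(a,\bar a')$. A successful tuple witnesses the rule for $b$, by $(*)$. Since $\kappa$ is positive, the probability of success is bounded below independently of $N$.

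Every set $S$ involved contains an entry of $\bar b'$. Different tuples therefore succeed independently. By a union bound over $b$ and the rules, all witness rules hold with probability at least $1-Ne^{-\Omega(N)}$.

*Open clauses.* Let $\varphi$ be one of the formulas $G$ or $F\wedge G$. All but a fraction $O(1/N)$ of assignments consist of distinct anonymous elements. Their label sequences have, up to $O(1/N)$, the product law given by $p$. For each such assignment, the images of the blocks are drawn independently according to $\kappa$. Hence the expectation of $\mathrm{fr}_J(\varphi)$ is $\mathrm{val}(\varphi)+O(1/N)$.

Assignments with disjoint ranges give independent events, so the variance is $O(1/N)$. By Chebyshev's inequality, all these frequencies converge in probability to their values. With probability tending to $1$, they are within $\varepsilon$ of those values and satisfy the strict inequalities (2). For large $N$, some outcome $J$ is the required model. □

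The two lemmas give the following characterization.

**Theorem 1** A uniform program $P$ of length $L$ is consistent iff $con(P,M)$ has a real solution for some skeleton $M$ with $2^{O(L^2)}$ elements. □

### 3.3 Consistency of Uniform Programs

**Algorithm 1** The input is a uniform program $P$.

1. Enumerate the interpretations $M$ within the size bound of Lemma 1.
2. For each $M$, check conditions (i) and (ii) of Definition 7(2) directly, and check condition (iii) by linear programming.
3. For each skeleton found, decide whether $con(P,M)$ has a real solution.
4. Report that $P$ is consistent if some test in Step 3 succeeds. Otherwise report that it is inconsistent. □

Step 3 uses Canny's theorem that the existential theory of the reals is decidable in polynomial space [10].

**Theorem 2** Algorithm 1 decides the consistency of uniform programs, of arbitrary arity and width, in exponential space.

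**Proof.** Correctness is Theorem 1. Arities and numbers of variables are at most $L$. Thus the tables of $M$, the sets of assignments examined in Step 2, and the system $con(P,M)$ all have size $2^{L^{O(1)}}$. The space bound follows from Canny's theorem. □

### 3.4 Consistency of Programs of Width Two

We use the following result of Grigoriev and Pasechnik [11, Theorem 1.2].

> Let $Q:\mathbb R^t\to\mathbb R^k$ have integer polynomial components of degree at most two. Let $\Phi\in\mathbb Z[Y_1,\ldots,Y_k]$ have degree at most $d$. In $(dt)^{O(k)}$ arithmetic operations one can compute real univariate representations of points meeting every connected component of $\{x:\Phi(Q(x))=0\}$. Their degrees are $(dt)^{O(k)}$. All bit sizes, including intermediate ones, are at most $(dt)^{O(k)}$ times the input bit size.

The signs of the coordinates of such a point can be determined in time polynomial in its representation [4, Chapter 10].

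There are two obstacles to applying this result. The kernel makes our constraints cubic, and there are exponentially many nonnegativity conditions. We remove the first by Carathéodory's theorem and the second by choosing a minimal support.

Suppose that $P$ has width at most two and has $m$ empirical clauses. Every value in (1) and (2) is then a probability under the distribution $w$ on $M^2$. This includes formulas without two-variable atoms, since their truth depends only on types. Let $s(p,\kappa)\in\mathbb R^{2m}$ list these probabilities. Only the part of $\kappa$ on $M^2$ matters, and we discard the other parts.

**Definition 8** A kernel on $M^2$ is *pure* if, for each unordered pair of types, it is concentrated on a single orbit $\{(a,b),(b,a)\}$. □

The kernels on $M^2$ form a product of simplices, whose vertices are the pure kernels. The vector $s(p,\kappa)$ is linear in $\kappa$. For pure $\kappa$, its entries are quadratic forms in $p$ with coefficients in $\frac12\mathbb Z$.

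**Algorithm 2** The input is a uniform program $P$ of width at most two.

1. Guess $M$ within the bound of Lemma 1, and verify that it is a skeleton.
2. Guess pure kernels $\kappa_0,\ldots,\kappa_{2m}$ and a nonempty set $T'\subseteq T$. Set $p(\tau)=0$ outside $T'$.
3. Introduce unknowns $y_0,\ldots,y_{2m}$ and write $\hat s=\sum_j y_j^2\,s(p,\kappa_j)$. Form the equations
$$\sum_{\tau\in T'}p(\tau)=1,\qquad \sum_jy_j^2=1.$$
4. For each inequality $\ell(s)\ge0$ from (1), add $\ell(\hat s)=z_\ell^2$. For each inequality $\ell(s)>0$ from (2), add $z_\ell^2\,\ell(\hat s)=1$. Each $z_\ell$ is a new unknown.
5. Compute points meeting every connected component of the real solution set $Z$. Accept if one of them has $p(\tau)>0$ for all $\tau\in T'$. □

**Theorem 3** Consistency of uniform programs of width at most two is NEXPTIME-complete. It is NEXPTIME-hard already with unary predicates, universal rules in two variables, and one empirical clause.

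**Proof.** *Soundness.* An accepted point gives a solution of $con(P,M)$, with kernel $\sum_jy_j^2\kappa_j$ on pairs and arbitrary kernels on tuples of other lengths. So $P$ is consistent by Lemma 2.

*Completeness.* Suppose that $P$ is consistent, and take $M,p,\kappa$ from Lemma 1. For this $p$, the vector $s(p,\kappa)$ lies in the convex hull of the vectors given by pure kernels. These vectors lie in $\mathbb R^{2m}$, so $2m+1$ of them suffice. Fix the corresponding kernels.

With $T'=T$, the equations now have a solution with $p\ge0$. Among such solutions, choose one whose support $\{\tau:p(\tau)>0\}$ is minimal. Let the algorithm guess this support as $T'$. By minimality,
$$\{x\in Z:p(\tau)\ge0\text{ for all }\tau\in T'\}=\{x\in Z:p(\tau)>0\text{ for all }\tau\in T'\}.$$
This nonempty set is both closed and open in $Z$. It therefore contains a whole connected component, and Step 5 accepts.

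*Running time.* Let $Q$ list the entries of the vectors $2s(p,\kappa_j)$, the sum $\sum_\tau p(\tau)$, and the unknowns $y_j$ and $z_\ell$. It has $O(m^2+1)$ components. After clearing denominators, the sum of the squares of our equations has the form $\Phi\circ Q$, with $\deg\Phi\le10$. The number of unknowns is $2^{O(L)}$. The quoted result therefore performs Step 5 in time $2^{L^{O(1)}}$. The other steps obey the same bound.

*Hardness.* We reduce from the NEXPTIME-complete problem of tiling a $2^k\times2^k$ torus, given the tiles and an initial segment of the first row [9]. Use $2k$ unary predicates to give each element a position, and further unary predicates to give it exactly one tile. Universal rules of polynomial length in two variables say that:

- elements at the same position have the same tile;
- elements at adjacent positions have compatible tiles;
- the initial positions carry the prescribed tiles.

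Let $Same(X,Y)$ be the formula saying that the positions agree. Add the clause
$$\bigl[0,\ 1/(4^k-1)\bigr)\ \ Same(X,Y)\leftarrow.$$
If only $r$ positions are occupied, then $Same$ has frequency at least $1/r$, by the Cauchy–Schwarz inequality. Hence a model occupies all $4^k$ positions and describes a tiling. Conversely, a tiling gives a model with one element per position. □

## 4 Query Processing for Uniform Programs

A *query* is an expression $F\leftarrow G$, where $F\wedge G$ is uniform and contains a variable. Its *range* is the set of ratios $\mathrm{fr}_I(F\wedge G)/\mathrm{fr}_I(G)$ over the models $I$ of $P$ with $\mathrm{fr}_I(G)>0$. The program *entails* $[c_1,c_2]\ F\leftarrow G$ if the range is contained in $[c_1,c_2]$. Queries may thus carry closed rational intervals whatever their number of variables.

**Theorem 4** Let $P$ be a uniform program.

1) Entailment of $[c_1,c_2]\ F\leftarrow G$ is decidable in exponential space. It is coNEXPTIME-complete when $P$ has width at most two and the query has at most two variables.

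2) If the range of a query is nonempty, its infimum and supremum are algebraic numbers and can be computed exactly.

**Proof.** Let $P'$ be $P$ together with the existential closure of $G$, written as a witness rule.

1) Entailment fails iff $P'$ is consistent with one of the open clauses $(-1,c_1)\ F\leftarrow G$ and $(c_2,2)\ F\leftarrow G$, where we may assume $0\le c_1\le c_2\le1$. Theorems 2 and 3 give the upper bounds. For hardness, observe that $P$ entails $[1/2,1]\ A(X)\wedge\neg A(X)\leftarrow$ iff $P$ is inconsistent.

2) Add $(-1,2)\ F\leftarrow G$ to $P'$. This does not change its models. Let $V$ be the set of ratios $\mathrm{val}(F\wedge G)/\mathrm{val}(G)$ over all solutions for all skeletons within the size bound. The denominator is positive by (2).

By Lemma 1 the range is contained in $V$, and by Lemma 2 it is dense in $V$. The set $V$ is defined by a computable first-order formula over the ordered field of reals, with rational coefficients. Quantifier elimination [4] yields its infimum and supremum. □

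A ground formula holds in every model of $P$ iff adding its negation makes $P$ inconsistent. Theorems 2 and 3 therefore also decide ground queries.

## 5 Limits of Consistency Checking

### 5.1 Equality and Closed Intervals

Solvability of integer polynomial equations in nonnegative integers, or in positive integers, is undecidable [19]. The recent preprints [8, 21] establish the same for solvability in rationals.

**Theorem 5** Consider programs with unary predicates and at most two variables in each rule and clause.

1) If equality is allowed in universal rules, consistency is undecidable.

2) If instead closed intervals are allowed in two-variable clauses, then Hilbert's tenth problem over $\mathbb Q$ reduces to consistency. By [8, 21], consistency is then undecidable.

**Proof.** We begin with (2). Write each rational unknown as a difference of nonnegative unknowns, move negative terms across the equation, and name the intermediate results. This gives a system of equations of the forms $x=1$, $x+y=z$ and $xy=z$ over the nonnegative rationals. By introducing copies, we may assume that the unknowns within each equation are distinct.

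Use a predicate $A_x$ for each unknown and one further predicate $U$. The context makes these predicates pairwise disjoint and contains the fact $U(c)$. We represent $x$ by $|A_x|/|U|$.

For mutually exclusive formulas $F$ and $G$, the clause $[1/2,1/2]\ F\leftarrow F\vee G$ says exactly that they have equal frequencies. Use it for the following pairs.

| Equation | $F$ | $G$ |
|---|---|---|
| $x=1$ | $A_x(X)$ | $U(X)$ |
| $x+y=z$ | $A_x(X)\vee A_y(X)$ | $A_z(X)$ |
| $xy=z$ | $A_x(X)\wedge A_y(Y)$ | $A_z(X)\wedge U(Y)$ |

Every model gives a rational solution. Every rational solution gives a model after clearing denominators.

For (1), start with such a system over the nonnegative integers, and add the rule $U(X)\wedge U(Y)\to X=Y$. Now $|U|=1$, so $H=U(X)\wedge U(Y)$ holds for exactly one pair. Replace each clause from the last row by
$$(1/2,1]\ \ G\vee H\leftarrow F\vee G\vee H,\qquad (1/2,1]\ \ F\vee H\leftarrow F\vee G\vee H.$$
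These open clauses say that the numbers of pairs satisfying $F$ and $G$ differ by less than one. The numbers are therefore equal. □

### 5.2 Overlapping Atoms

Suppose that two supports of size at least two are distinct and intersect. By identifying variables, we can turn them into one of two patterns:

- the *join* $\{X,Y\},\{Y,Z\}$, if neither contains the other;
- the *nest* $\{X,Y\},\{X,Y,Z\}$, otherwise.

A *join formula* is a quantifier-free formula in three variables whose supports of size at least two form a join, up to renaming. A *nest formula* is defined in the same way. We show that the frequencies of join formulas can force a real number to be close to an integer.

Take binary predicates $R,S_0,S_1,S_2$ and unary predicates $A,B$. Let $C_0$ consist of the following universal rules, all of which are uniform:
$$R(X,Y)\vee R(Y,X),\qquad S_0(X,Y)\to S_1(X,Y),\qquad S_1(X,Y)\to S_2(X,Y),$$
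$$S_1(X,Y)\wedge\neg S_0(X,Y)\to A(Y),\qquad S_2(X,Y)\wedge\neg S_1(X,Y)\to\neg A(Y).$$

In a model of $C_0$, let $\mu$ be the normalized counting measure and let $b=\mu(B)$. Put
$$S_i(x)=\{y:S_i(x,y)\},\qquad K(x)=S_2(x)\setminus S_0(x),\qquad K^{-1}(y)=\{x:y\in K(x)\}.$$
For a set $S$ of elements, define
$$\Delta(S)=(\mu\times\mu)\{(y,z):y\in S,\ R(y,z)\}-\mu(S)^2/2.$$

At least half of the pairs in $S\times S$ satisfy $R$. Hence $\Delta(S)$ is at least the measure of the $R$-pairs leading from $S$ to its complement, and in particular it is nonnegative. Each pair in $(S\setminus S')\times(S'\setminus S)$ is related by $R$ in some direction. It follows that
$$\mu(S\setminus S')\,\mu(S'\setminus S)\le\Delta(S)+\Delta(S').\tag{3}$$

Let $\bar e$ be the average over $x$ of
$$e(x)=\sum_{i=0}^2\Delta(S_i(x))+\sum_{i=1}^2\bigl(\mu(S_i(x)\setminus S_{i-1}(x))-b\bigr)^2+\bigl(\mu(K^{-1}(x))-2b\bigr)^2.$$
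Expanding shows that $\bar e$ is a fixed rational polynomial in the frequencies of uniform formulas and join formulas. For instance, the average of $\Delta(S_i(x))$ is
$$\mathrm{fr}\bigl(S_i(X,Y)\wedge R(Y,Z)\bigr)-\tfrac12\,\mathrm{fr}\bigl(S_i(X,Y)\wedge S_i(X,Z)\bigr).$$

**Lemma 3** 1) In a model of $C_0$, suppose that $0<\delta\le b^2/8$ and $\bar e\le\delta^3/2$. Then some integer $n$ satisfies
$$1\le n\le1/b,\qquad |n-1/(2b)|\le4\delta/b^3.$$

2) For every $n\ge1$ and every positive multiple $N$ of $2n$, there is a model of $C_0$ with $N$ elements, $b=1/(2n)$ and $\bar e\le 3/(2N)$.

**Proof.** 1) Call $x$ *good* if $e(x)\le\delta^2/2$. By Markov's inequality, the other elements have measure at most $\delta$. Let $x,x'$ be good, and write $S_i,K$ and $S_i',K'$ for their sets. We claim that
$$\mu(K\cap K')\le2\delta\quad\text{or}\quad\mu(K\setminus K')\le10\delta.\tag{4}$$

By (3), for all $i,j$, one of $S_i\setminus S_j'$ and $S_j'\setminus S_i$ has measure at most $\delta$. We can therefore choose $U\in\{S_2,S_1'\}$ and $V\in\{S_1,S_0'\}$ such that
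$$\mu\bigl(U\setminus(S_2\cap S_1')\bigr)\le\delta,\qquad\mu\bigl((S_1\cup S_0')\setminus V\bigr)\le\delta.$$
The rules for $A$ make $S_2\setminus S_1$ disjoint from $S_1'\setminus S_0'$. Equivalently, $S_2\cap S_1'\subseteq S_1\cup S_0'$. Hence $\mu(U\setminus V)\le2\delta$.

The pair $(U,V)$ cannot be $(S_2,S_1)$ or $(S_1',S_0')$, because those differences have measure at least $b-\delta>2\delta$. If it is $(S_2,S_0')$, the first alternative of (4) holds. So if that alternative fails, then $\mu(S_1'\setminus S_1)\le2\delta$, and by symmetry $\mu(S_1\setminus S_1')\le2\delta$.

In that case $|\mu(S_1)-\mu(S_1')|\le2\delta$. Goodness then gives $|\mu(S_i)-\mu(S_i')|\le4\delta$ for $i=0,2$. One of the two set differences between $S_i$ and $S_i'$ has measure at most $\delta$, so both have measure at most $5\delta$. Since $K\setminus K'\subseteq(S_2\setminus S_2')\cup(S_0'\setminus S_0)$, the claim follows.

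Choose a maximal family $x_1,\ldots,x_n$ of good elements whose sets $K(x_j)$ have pairwise intersections of measure at most $2\delta$. Good elements exist, so $n\ge1$. Each $\mu(K(x_j))$ is within $2\delta$ of $2b$. By the Bonferroni inequality, for every $k\le n$,
$$2bk-k(k+1)\delta\le1.$$
For $k=\lfloor1/b\rfloor+1$, the left side would exceed $2-6\delta/b^2>1$. Hence $n\le1/b$. Taking $k=n$ gives
$$2bn-1\le2\delta/b^2.$$

Let $W$ be the complement of $\bigcup_jK(x_j)$. By maximality and (4), every good $x$ has $\mu(K(x)\cap W)\le10\delta$. Counting pairs in two ways and applying the Cauchy–Schwarz inequality, we get
$$2b\,\mu(W)-\sqrt{\bar e}\ \le\int_W\mu(K^{-1}(y))\,d\mu(y)=\int\mu(K(x)\cap W)\,d\mu(x)\ \le11\delta.$$
Thus $\mu(W)\le6\delta/b$. Since $1-\mu(W)\le n(2b+2\delta)$, we obtain
$$1-2bn\le8\delta/b.$$
The two estimates give $|2bn-1|\le8\delta/b^2$, as required.

2) On $\{1,\ldots,N\}$, let $R(y,z)$ mean $z\le y$. Divide the domain into $n$ consecutive segments of equal length. Let $A$ consist of their first halves, and let $B$ be one such half.

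Let $S_0(x)$ consist of the segments preceding that of $x$. Obtain $S_1(x)$ by adding the first half of the segment of $x$, and $S_2(x)$ by adding all of it. The squared terms of $e(x)$ vanish. Each $S_i(x)$ is an initial interval $S$ of the domain, for which $\Delta(S)=\mu(S)/(2N)$. □

**Theorem 6** Consistency is undecidable for each of the following extensions of uniform programs:

1) open empirical clauses may have $F\wedge G$ a join formula;

2) universal rules may use nest formulas.

**Proof.** 1) Let $D(z_1,\ldots,z_r)$ be an integer polynomial of degree $d\ge1$. Let $\lambda$ be $d$ times the sum of the absolute values of its coefficients. Take $r$ copies of $C_0$ with disjoint predicates, giving quantities $b_j$ and $\bar e_j$. Let $\delta$ be the frequency of a further unary predicate, and put $\beta=\prod_jb_j$. Consider the conditions
$$0<\delta,\qquad8\lambda\delta<\beta^{d+3},\qquad2\bar e_j<\delta^3\ \ (1\le j\le r),\qquad4D\Bigl(\frac1{2b_1},\ldots,\frac1{2b_r}\Bigr)^2<1.\tag{5}$$
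The first two force $\beta>0$. After clearing denominators, all are strict polynomial inequalities in frequencies.

Suppose that (5) holds. Lemma 3 gives positive integers $n_j$ within $4\delta/\beta^3$ of $z_j=1/(2b_j)$. All these numbers lie in $[0,1/\beta]$. Therefore
$$|D(\bar n)-D(\bar z)|\le\lambda\beta^{-d}\cdot4\delta/\beta^3<1/2.$$
Since $|D(\bar z)|<1/2$, the integer $D(\bar n)$ is zero.

Conversely, suppose that $D(\bar n)=0$ for positive integers $n_j$. Put $b_j=1/(2n_j)$ and fix a sufficiently small rational $\delta>0$. Apply Lemma 3(2) on a common domain whose size $N$ is large, is divisible by every $2n_j$, and makes $\delta N$ an integer. This satisfies (5).

It remains to express an inequality $q(f_1,\ldots,f_s)>0$, where $f_i=\mathrm{fr}(\varphi_i)$ and $q$ has integer coefficients. Write $\varphi\prec\psi$ for the open clause
$$(1/2,1]\ \ \psi\leftarrow\neg(\varphi\leftrightarrow\psi).$$
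It holds iff $\mathrm{fr}(\varphi)<\mathrm{fr}(\psi)$ or the two formulas agree everywhere.

Introduce unary predicates $L_i,U_i$, with frequencies $l_i,u_i$. Add the clauses $L_i(X)\prec\varphi_i$ and $\varphi_i\prec U_i(X)$, where $X$ is a variable of $\varphi_i$. Each uses a uniform formula or a join formula. They force $l_i\le f_i\le u_i$.

Write $q=q^+-q^-$, where $q^+$ and $q^-$ are each sums of at most $2^h$ monomials with coefficient one, repetitions allowed. Add a predicate $H$ with the closed clause $[1/2,1/2]\ H(X)\leftarrow$. There are formulas $\psi^+$ and $\psi^-$, with unary atoms only, whose frequencies are $q^+(\bar l)/2^h$ and $q^-(\bar u)/2^h$. To build them, let the values of $H$ on $h$ variables select a monomial, or *false*, and test each factor of that monomial on a separate further variable.

Add $\psi^-\prec\psi^+$, together with a witness rule saying that its body holds somewhere. Then every model satisfies
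$$q(\bar f)\ge q^+(\bar l)-q^-(\bar u)>0.$$

Conversely, suppose that $q(\bar f)>0$. Replace each element by the same large even number of indistinguishable copies. As there is no equality, this preserves the rules and all frequencies. We can now choose $H$, and choose $l_i<f_i<u_i$ close enough to $f_i$ that $q^+(\bar l)>q^-(\bar u)$. If $f_i=0$, take $L_i$ empty instead. If $f_i=1$, take $U_i$ to be the whole domain. All the added rules and clauses then hold.

Doing this for each inequality in (5) produces a program that is consistent iff $D$ has a zero in positive integers.

2) In each non-uniform clause of this program, replace every binary atom $R'(X,Y)$ by $R'^*(X,Y,Z)$, where $Z$ is the remaining variable of the clause. The clause becomes uniform. For each binary predicate, add the universal rule $R'^*(X,Y,Z)\leftrightarrow R'(X,Y)$, which uses a nest formula. Consistency is unchanged. □

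## 6 Related Work

The semantics used here is that of Ng and Subrahmanian [20], who built on Bacchus [2]. Decidability of the monadic case is not in doubt despite Example 3. It follows, with an NP bound, from the results of Kuncak and Rinard on Boolean algebra with Presburger arithmetic [16]. Halpern [13] used real closed fields to decide statistical probability logic with unary predicates and real-valued weights. Abadi and Halpern [1] showed that one binary predicate makes the unrestricted logic undecidable.

The closest positive results known to us for finite counting are those on statistical description logics [5, 22], and on two-variable logic with counting and global cardinality constraints [7, 23]. Their global constraints count the elements satisfying one-variable formulas. Theorem 3 allows statistics on pairs within NEXPTIME, the complexity of two-variable logic itself. Theorem 2 allows tuples of every length. The logics of [7, 23] include equality, which by Theorem 5 cannot be combined with our statistics on pairs. Bednarczyk [5] suggests adding probabilistic conditionals to two-variable logic. Theorem 3 does so for its equality-free part, including open conditionals on pairs.

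Bednarczyk, Orłowska, Pacanowska and Tan [6] prove undecidability for two-variable logic with equality and percentage quantifiers in the scope of other quantifiers. Theorem 5 uses the same familiar encoding of unknowns by cardinalities. The plan of forcing a density towards the reciprocal of an integer, used in Theorem 6, comes from Hatami and Norine [14], whose argument uses triangle densities. Lemma 3 needs only paths of two edges. The nonnegativity of $\Delta$ is Landau's inequality for tournament scores [17].

Several other tools are borrowed. Uniformity is a slight relaxation of the condition introduced by Hella and Kuusisto [15]. The construction in Lemma 2 combines random witnesses, as in Gurevich and Shelah [12], with sampling from a kernel, as in Lovász and Szegedy [18]. Efficient computation with few quadratic forms is due to Barvinok [3] and to Grigoriev and Pasechnik [11]. Guessing a face to remove linear inequalities is familiar from quadratic programming [24]. Succinct real-algebraic problems also arise in probabilistic reasoning with summation [25], where they characterize the complexity of satisfiability.

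## 7 Conclusions

Consistency of empirical programs remains decidable for relations of any arity and statistics on tuples of any length, provided that the programs are uniform, equality-free and function-free, have rational endpoints, and use open intervals for multi-variable statistics. For statistics on individuals and pairs, the problem is NEXPTIME-complete. Equality, joins in empirical clauses, and nests in rules each make it undecidable. Given [8, 21], so do closed intervals on pairs.

For width three and above, we have placed the problem between NEXPTIME and EXPSPACE without determining its exact complexity. Our query results concern logical entailment and tight ranges. They do not address the choice of a reference class for a named tuple.
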